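# A short convergence proof for a velocity-free task-space regulator away from kinematic singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Jayawardhana and Xu (2025) showed that two internal models and a first-order filter can regulate the end-effector of a rigid manipulator from position measurements alone, despite sinusoidal disturbances of known nonzero frequencies. Their result concerns motions in a finite task space where the Jacobian has full rank. This note gives a short, self-contained proof. We keep their storage function and replace LaSalle's theorem, the repeated differentiation on the invariant set and the Cayley–Hamilton theorem by one momentum identity and one calculus inequality. The proof applies to every motion that stays where the model coefficients are bounded and the Jacobian has uniformly full rank, for example in a compact set of nonsingular configurations.

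## 1. Introduction

A manipulator must often hold its end-effector still while its motors and surroundings vibrate. When the vibration frequencies are known, the internal model principle (Francis and Wonham, 1976) suggests placing oscillators with those frequencies in the controller. Jayawardhana and Weiss (2008) developed such a design for fully actuated mechanical systems with measured velocities. When only positions are measured, damping can be supplied by the filter of Berghuis and Nijmeijer (1993) and Kelly (1993).

Wu, Jayawardhana and Xu (2025) combined these two devices with transpose Jacobian feedback, which goes back to Takegaki and Arimoto (1981). Their main result, Proposition 4.1, asserts that the task error and the joint velocity tend to zero in a finite task space where the Jacobian has full rank. Their proof, the only one known to us, starts from a storage function and applies LaSalle's theorem. To identify the invariant set, it differentiates the torque balance once for each state of the internal models. It then combines the resulting equations through the Cayley–Hamilton theorem.

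The purpose of this note is to reach the same conclusion directly. The idea is that, as the arm slows down, the residual oscillator torque is the derivative of a bounded signal, up to a vanishing error. Such a torque averages to zero, so it cannot balance a persistent task error. We express this by subtracting the bounded signal from the momentum of the arm and differentiating once. No invariant set has to be found, and the joint variables need not be bounded.

The controller, error coordinates and storage function below are those of Wu et al. (2025). The calculus lemma is classical. It is a form of the inequality of Landau (1913), and we prove it by averaging over a time window, as Farkas and Wegner (2016) do for Barbălat's lemma. A version of Barbălat's lemma with a vanishing perturbation appears in Micaelli and Samson (1993). Passing convergence along a chain of auxiliary functions is familiar from Matrosov-type theorems (Teel et al., 2003). Zhao, Zhu and Guo (2026, Lemma 2) average the manipulator equation in a related way to treat the integrator state of a PID controller. Our contribution is the corrected momentum (9) and the resulting proof for this regulator.

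Section 2 sets up the model and proves the lemma. Section 3 proves the main result, Section 4 adapts the proof to two related controllers, and Section 5 concludes.

*Notation:* $\|\cdot\|$ denotes the Euclidean norm and ${}^{\mathsf T}$ the transpose. Limits and the symbol $o(1)$ refer to $t\to\infty$ unless stated otherwise.

## 2. Preliminaries

### 2.1. Manipulator model

Let $q\in\mathbb R^n$ be the joint position, $x=f(q)\in\mathbb R^m$ the task position and $J=\partial f/\partial q$ the Jacobian. We allow $m\le n$, which includes the case $m=n$ of Wu et al. (2025). The arm obeys

$$
\dot q=\xi,\qquad H(q)\dot\xi+C(q,\xi)\xi+g(q)=u+d, \tag{1}
$$

where $u$ is the control torque and $d$ is the disturbance. The functions $f,H,C,g$ are smooth, and the two standard properties hold.

*Property 1.* The symmetric matrix $H(q)$ satisfies $H(q)\ge\mu I$ for some $\mu>0$ and all $q$.

*Property 2.* The matrix $\dot H-2C$ is skew-symmetric.

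### 2.2. Problem formulation

Given a constant target $x_d$, put $e=f(q)-x_d$. The aim is to obtain $e\to0$ and $\xi\to0$ while measuring only $e$ and $q$.

**Assumption 2.1.** There are constant matrices $S,D_1,D_2$ such that

$$
\dot w=Sw,\qquad d=D_1w+J^{\mathsf T}(q)D_2w. \tag{2}
$$

The internal models are specified by matrices $A_i\in\mathbb R^{\ell_i\times\ell_i}$, $B_1\in\mathbb R^{\ell_1\times n}$ and $B_2\in\mathbb R^{\ell_2\times m}$.

**Assumption 2.2.** For $i=1,2$, the matrix $A_i$ is skew-symmetric and invertible, and some matrix $\Sigma_i$ satisfies

$$
\Sigma_iS=A_i\Sigma_i,\qquad B_i^{\mathsf T}\Sigma_i+D_i=0. \tag{3}
$$

Wu et al. also assume that $S$ has simple, nonzero, imaginary eigenvalues and that $(A_i,B_i^{\mathsf T})$ is observable. We do not use these two conditions.

It remains to make precise their restriction to a finite task space with full-rank Jacobian. Call a set $\mathcal Q\subset\mathbb R^n$ *regular* if:

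- **R1.** On $\mathcal Q$, the matrices $H$, $J$ and their first partial derivatives are bounded, and $C(q,\xi)$ is bounded for bounded $\xi$.
- **R2.** On $\mathcal Q$, one has $JJ^{\mathsf T}\ge cI$ for some $c>0$.

**Remark 2.1.** By continuity, every compact set on which $J$ has full rank is regular. For revolute joints the model is periodic, so compactness modulo $2\pi$ suffices. Thus, for a revolute arm and a compact task region $X$, the set $f^{-1}(X)$ is regular whenever $J$ has full rank on it.

The original proof invokes Khalil (2002, Theorem 4.4), which requires a compact invariant set, and it uses full rank at the limit configurations. Any motion meeting those requirements eventually stays in a compact regular set, so it is covered here. Some uniformity is necessary: for $f(q)=\arctan q$ and $x_d=2$, the task space is bounded and $J$ never vanishes, yet $e$ cannot tend to zero.

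### 2.3. A convergence lemma

**Lemma 2.1.** *Let $\phi,a:[0,\infty)\to\mathbb R^k$ be continuously differentiable, with $\phi$ and $\dot a$ bounded and $\dot\phi=a+o(1)$. If $\phi$ converges, or if $\dot a\to0$, then $a\to0$.*

*Proof.* For fixed $T>0$,

$$
\phi(t+T)-\phi(t)=Ta(t)+\int_t^{t+T}\bigl(a(s)-a(t)\bigr)\,ds+o(1).
$$

The integrand has norm at most $T\sup_{\tau\ge t}\|\dot a(\tau)\|$. Hence

$$
\limsup\|a\|\le\frac1T\limsup\|\phi(t+T)-\phi(t)\|+T\limsup\|\dot a\|.
$$

If $\phi$ converges, the first term on the right is zero, and we let $T\to0$. If $\dot a\to0$, the second term is zero, and we let $T\to\infty$. ∎

## 3. Velocity-free control

The controller of Wu et al. (2025), with gains $k_p,k_d,h>0$, is

$$
\dot\zeta_1=A_1\zeta_1-B_1q,\qquad
\dot\zeta_2=A_2\zeta_2-B_2e,\qquad
\dot\chi=-hv, \tag{4}
$$

$$
u=-k_pJ^{\mathsf T}e-k_dv+g(q)+B_1^{\mathsf T}\dot\zeta_1+J^{\mathsf T}B_2^{\mathsf T}\dot\zeta_2, \tag{5}
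$$

where $v=\chi+hq$. In (5), $\dot\zeta_i$ stands for the corresponding right-hand side of (4), so no velocity is measured. The following statement contains their Proposition 4.1.

**Proposition 3.1.** *Let Properties 1 and 2 and Assumptions 2.1 and 2.2 hold, and let $k_p,k_d,h>0$. Every solution of (1), (2), (4), (5) exists for all $t\ge0$. If $q(t)$ lies in a regular set for all large $t$, then $e(t)\to0$ and $\xi(t)\to0$.*

*Proof.* Put

$$
z=\begin{bmatrix}\dot\zeta_1-\Sigma_1w\\ \dot\zeta_2-\Sigma_2w\end{bmatrix},\qquad
A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad
G=\begin{bmatrix}B_1\\B_2J\end{bmatrix}.
$$

Differentiating $z$ and $v$, substituting (5) into (1) and using (3), we obtain

$$
\dot z=Az-G\xi,\qquad \dot v=h(\xi-v), \tag{6}
$$

$$
H\dot\xi+C\xi=G^{\mathsf T}z-k_pJ^{\mathsf T}e-k_dv. \tag{7}
$$

Let $V=\tfrac12\bigl(\xi^{\mathsf T}H\xi+k_p\|e\|^2+\|z\|^2+k_dh^{-1}\|v\|^2\bigr)$. Since $\dot H-2C$ and $A$ are skew-symmetric,

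$$
\begin{aligned}
\dot V&=\xi^{\mathsf T}(G^{\mathsf T}z-k_pJ^{\mathsf T}e-k_dv)+k_pe^{\mathsf T}J\xi-z^{\mathsf T}G\xi+k_dv^{\mathsf T}(\xi-v)\\
&=-k_d\|v\|^2.
\end{aligned} \tag{8}
$$

Thus $\xi,e,z,v$ are bounded. The solution exists for all $t\ge0$, because $q$ grows at most linearly and (4) is a linear system driven by $q$ and $e$. By (6), (7), R1 and Property 1, $\dot v$ and $\dot\xi$ are also bounded. We now apply Lemma 2.1 three times.

1) The function $V$ is nonnegative and nonincreasing, so it converges. The lemma with $\phi=V$ and $a=-k_d\|v\|^2$ gives $v\to0$.

2) Now $v$ converges and $\dot v=h\xi+o(1)$. The lemma with $\phi=v$ and $a=h\xi$ gives $\xi\to0$. By R1, the derivatives $\dot H,\dot J,\dot G,\dot e$ then tend to zero too.

3) Consider the bounded function

$$
p=H\xi-G^{\mathsf T}A^{-1}z. \tag{9}
$$

By (6), (7) and the limits just obtained,

$$
\dot p=H\dot\xi-G^{\mathsf T}z+o(1)=-k_pJ^{\mathsf T}e+o(1). \tag{10}
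$$

The derivative of $J^{\mathsf T}e$ tends to zero, so the lemma with $\phi=p$ and $a=-k_pJ^{\mathsf T}e$ gives $J^{\mathsf T}e\to0$. By R2, $e\to0$. ∎

We add two observations, neither of which is needed for the proof.

**Remark 3.1.** The rank condition enters only in the last sentence of the proof. Under R1 alone, one still has $\xi\to0$ and $J^{\mathsf T}e\to0$. For an arm with only revolute joints, R1 holds on all of $\mathbb R^n$, so these two limits hold from every initial state. For such an arm, (8) also shows that $e\to0$ if $J$ has full rank on $\{q:k_p\|f(q)-x_d\|^2\le2V(0)\}$.

**Remark 3.2.** The original proof also shows that the uncompensated disturbance torque $G^{\mathsf T}z$ vanishes on the limit set. Under the hypotheses of Proposition 3.1, one more use of the lemma recovers this information. Take $\phi=H\xi$, which tends to zero, and $a=G^{\mathsf T}z$, which has a bounded derivative. Equation (7) gives $\dot\phi=a+o(1)$, so $G^{\mathsf T}z\to0$.

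## 4. Full-state feedback and saturated control

Wu et al. (2025) study two further controllers. The first uses the measured velocity:

$$
\begin{aligned}
\dot\eta_1&=A_1\eta_1-B_1\xi,\qquad \dot\eta_2=A_2\eta_2-B_2J\xi,\\
u&=-k_pJ^{\mathsf T}e-k_d\xi+g(q)+B_1^{\mathsf T}\eta_1+J^{\mathsf T}B_2^{\mathsf T}\eta_2.
\end{aligned} \tag{11}
$$

The second keeps (4) and saturates the stabilizing terms, with $\tanh$ acting componentwise:

$$
u=-\frac{k_pJ^{\mathsf T}e}{1+\|e\|^2}-k_d\tanh v+g(q)+B_1^{\mathsf T}\dot\zeta_1+J^{\mathsf T}B_2^{\mathsf T}\dot\zeta_2. \tag{12}
$$

**Proposition 4.1.** *Under the same hypotheses, Proposition 3.1 remains true when the controller (4), (5) is replaced by (11) or by (4), (12).*

*Proof.* For (11), let $z$ have blocks $\eta_i-\Sigma_iw$ and put $v=\xi$. Then (7) and the first equation of (6) hold. After deleting the last term of $V$, we get $\dot V=-k_d\|\xi\|^2$, and the bounds follow as before. Step 1 already gives $\xi\to0$, and step 3 is unchanged.

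For (12), the equations (6) still hold, and (7) holds with its last two terms saturated. Use

$$
V=\tfrac12\xi^{\mathsf T}H\xi+\tfrac{k_p}{2}\ln(1+\|e\|^2)+\tfrac12\|z\|^2+\frac{k_d}{h}\sum_{j=1}^n\ln\cosh v_j.
$$

This is the function suggested by Wu et al., with their factor $\tfrac12$ before the sum removed so that the cross terms cancel. It satisfies $\dot V=-k_dv^{\mathsf T}\tanh v$ and again bounds $\xi,e,z,v$. Step 1 with $a=-k_dv^{\mathsf T}\tanh v$ gives $v\to0$, and step 2 is unchanged. Step 3 applies with $a=-k_pJ^{\mathsf T}e/(1+\|e\|^2)$. Since $e$ is bounded, it gives $J^{\mathsf T}e\to0$, and R2 gives $e\to0$. ∎

## 5. Conclusions

For motions that stay in a regular set, convergence of the velocity-free regulator follows from the energy identity (8), the momentum identity (10) and an elementary lemma. Each condition on the internal models has one role. The equations (3) remove the disturbance from the error dynamics, skew-symmetry of $A$ yields (8), and invertibility of $A$ yields (10).

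Like the original proof, this one gives no convergence rate and does not keep arbitrary motions away from singular configurations. Both questions would need further arguments.
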